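\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\e{\varepsilon}
\def\x{\bar{x}}
\def\ub{\bar{u}}
\def\p{\bar{p}}
\def\<{\langle}
\def\>{\rangle}
\def\CC{\mathrm{C}}
\def\W{\mathrm{W}}
\def\V{\mathscr{V}}
\def\M{\mathscr{M}}
\def\inte{\operatorname{int}}
\def\conv{\operatorname{conv}}
\newcommand*{\tran}{^{\mathsf{T}}}

\begin{document}

\title[Legendre--Clebsch condition for a controlled sweeping process]
{Legendre--Clebsch condition for a $\W^{1,2}$-controlled sweeping process: Smooth sweeping set and two-sided directions}
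\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} The weak maximum principle of Nour and Zeidan says that a {\it $\CC\times\W^{1,2}$-local minimizer} of a controlled sweeping process makes the Hamiltonian stationary. We prove that the multiplier can be chosen to satisfy also the {\it Legendre--Clebsch condition}, along every $\CC^1$ vector field whose flow preserves the control set in both directions. The sweeping set is compact with $\CC^{1,1}$ boundary, the endpoint sets are closed, and the cost is Lipschitz. The perturbation is measurable in time; it is Lipschitz in the state and the control, together with its control derivative, and twice differentiable in the control along the minimizer. The result holds with $\W^{1,q}$ in place of $\W^{1,2}$ for $1\le q<\infty$. Examples with polynomial perturbation and linear cost show that it fails for $q=\infty$ and for a sweeping set with a corner, and that for $q=2$ it extends neither to one-sided critical directions nor to the third order.\\
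\noindent{\bf Keywords.} Controlled sweeping process; Sobolev controls; Local minimizers; Legendre--Clebsch condition; Exponential penalization; Nonsmooth analysis.}

\section{Introduction}

In the {\it sweeping process} of Moreau \cite{moreau}, a point is kept inside a set $C$ by a reaction taken from the normal cone to $C$. When the drift $f$ of the point is steered by {\it measurable} controls, an optimal control maximizes the Hamiltonian $H=\<p,f\>$ for some adjoint vector $p$ of bounded variation. This was proved by exponential penalization in \cite{pinho,ZNS,NZ22}; see \cite{BBR} for a recent version with free end-times and nonsmooth moving sets.

Less is known when the controls lie in $\W^{1,2}$ and optimality is {\it local in that norm}. Necessary conditions were obtained by discrete approximations in \cite{CM}, and by exponential penalization in \cite{NZa} for autonomous $f$ and in \cite{NZb} for $f$ measurable in time. The {\it weak maximization condition} of \cite{NZa,NZb} states that $\nabla_uH$ is normal to the control set. At an interior point it cannot tell a maximum of $H$ from a minimum. We therefore ask: {\it does a $\CC\times\W^{1,2}$-local minimizer maximize the Hamiltonian in any sense beyond stationarity?}

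The first candidate is the Legendre--Clebsch condition, which at an interior point reads $\nabla^2_{uu}H\le0$. Neither of its classical proofs is available. Needle variations leave every $\W^{1,2}$-ball, and the problem is not smooth enough to have a second variation. There is also a quantitative obstacle. An oscillation of the control with amplitude $h$ and period $h/K$ on an interval $A$ gains about $h^2|A|$. It makes the state oscillate with amplitude $h^2/K$, and the sweeping term can convert this into a permanent displacement. Remaining in a small Sobolev ball forces $K|A|$ to be small, so the possible loss exceeds the gain.

Our main result, Theorem \ref{main}, is that the Legendre--Clebsch condition nevertheless holds in the {\it two-sided} directions of the control set. The setting is that of \cite{NZb}, where $C$ is compact with $\CC^{1,1}$ boundary, with one additional hypothesis: $\nabla_uf$ is Lipschitz in $(x,u)$, and differentiable in $u$ along the minimizer. One multiplier serves for almost all times and all such directions, and it satisfies the first-order conditions as well. The key fact, Lemma \ref{noconc}, is that where a two-sided direction moves the state transversally to the boundary, the measures associated with {\it all} the first-order multipliers produced by the penalization obey a common density bound at almost every time. This rules out the loss described above. At a corner of $C$ the loss does occur, and the condition is false. Moreover, for $\W^{1,2}$-controls the second order is the last one that survives: a local minimizer can have $H=u^3$, or even $H=u^4$, at $\ub=0$.

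To our knowledge, no Legendre--Clebsch condition was known for Sobolev-local minimizers of a sweeping process. For minimizers among measurable controls it follows from the maximum principle. Legendre conditions for weak minima of smooth variational problems with one-sided state constraints are given in \cite{KK}, and bracket versions for $L^1$-local minimizers of nonsmooth control-affine systems in \cite{AR}; in both cases the derivative of the control variation is unrestricted. For evolution variational inequalities, \cite{MMW} gives necessary and sufficient conditions for regularized problems. We take the penalization and the argument of Lemma \ref{linear} from \cite{pinho,ZNS,NZ22}, and the max-type functional of Step 4 from \cite{clarke}. The use of interpolation inequalities to absorb nonlinear terms for Sobolev-small controls, which underlies our examples, is known from controllability theory \cite{BM}.

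Section \ref{sec2} contains the hypotheses and the statement of the theorem, Section \ref{sec3} its proof, and Section \ref{sec4} the examples.

\section{Main result}\label{sec2}

\subsection{Basic notations}
\begin{itemize}
\item $B_r(y)$ and $\bar B_r(y)$ are the open and closed Euclidean balls, $d(y,S)$ is the distance to $S$, $|A|$ is Lebesgue measure, and $\|\cdot\|_q$ is the norm of $L^q$.
\item Functions $p\in BV([0,1];\R^n)$ are taken right continuous on $(0,1)$. The measure $dp$ may have atoms at $0$ and $1$.
\item $N^L_S$ and $\partial^L$ are the limiting normal cone and subdifferential. The symbols $\partial$, $\partial^x$ and $\partial^2$ stand for Clarke's subdifferential, partial Jacobian and Hessian. The graphical closure of $(t,u)\mapsto N^L_{U(t)}(u)$ is $\bar N^L_{U(t)}(u)$.
\item As in \cite{NZ22}, the subscript $\ell$ indicates that only interior points of $C$ are used. Thus $\partial^x_\ell f$, $\partial^2_\ell\varphi$ and $\partial^2_\ell\psi$ at $x\in C$ are the convex hulls of the limits of $\nabla_xf$, $\nabla^2\varphi$ and $\nabla^2\psi$ along sequences in $\inte C$ tending to $x$. Likewise, $\partial^L_\ell g$ is the set of limits of elements of $\partial^Lg$ along sequences in $\inte C\times\inte C$.
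\item For a compactly supported $\CC^1$ map $V\colon[0,1]\times\R^m\to\R^m$, we write $s\mapsto e^{sV_t}$ for the flow of $V(t,\cdot)$ with $t$ frozen.
\end{itemize}

\subsection{Statement of the problem $(P)$ and hypotheses}
For $1\le q\le\infty$, consider
$$\begin{array}{l}(P)\colon\ \text{Minimize } g(x(0),x(1))\text{ over }(x,u)\in\W^{1,1}([0,1];\R^n)\times\W^{1,q}([0,1];\R^m)\text{ with}\\[4pt]
\hspace{1cm}\begin{cases}(D)\quad\dot x(t)\in f(t,x(t),u(t))-\partial\varphi(x(t)),\quad t\in[0,1]\text{ a.e.},\\
u(t)\in U(t)\ \ \forall t\in[0,1],\qquad x(0)\in C_0,\qquad x(1)\in C_1.\end{cases}\end{array}$$
A pair satisfying these constraints is {\it admissible}. An admissible $(\x,\ub)$ is a {\it $\CC\times\W^{1,q}$-local minimizer} if, for some $\delta>0$, it has the least cost among the admissible pairs with
\begin{equation}\label{nbhd}
\|x-\x\|_\infty\le\delta,\qquad\|u-\ub\|_\infty\le\delta,\qquad\|\dot u-\dot{\ub}\|_q\le\delta.
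\end{equation}
Put $C:=\operatorname{dom}\varphi$ and $\mathcal T(t):=[C\cap B_\delta(\x(t))]\times B_\delta(\ub(t))$. We assume the following, for some positive constants $M$, $\eta$ and $L_g$.
\begin{enumerate}[label=\textbf{H\arabic*}:]
\item The map $f$ is measurable in $t$. For a.e.\ $t$, $f(t,\cdot,\cdot)$ is bounded by $M$ and $M$-Lipschitz on $\mathcal T(t)$.
\item The set $C=\{\psi\le0\}$ is compact, $\psi$ is $\CC^{1,1}$ on a neighborhood of $C$, and $\|\nabla\psi\|>2\eta$ on $\{\psi=0\}$.
\item On $C$, $\varphi$ agrees with a function $\Phi\colon\R^n\to\R$ whose gradient is bounded and Lipschitz.
\item The sets $C_0\subset C$, $C_1$ and $U(t)$ are closed.
\item The function $g$ is $L_g$-Lipschitz on $[C\cap B_\delta(\x(0))]\times[C\cap B_\delta(\x(1))]$.
\item For a.e.\ $t$, $\nabla_uf(t,\cdot,\cdot)$ exists and is $M$-Lipschitz on $\mathcal T(t)$, and $\nabla_uf(t,\x(t),\cdot)$ is differentiable at $\ub(t)$.
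\end{enumerate}
After $\delta$ is decreased, (H1)--(H5) follow from the hypotheses of \cite{NZb}; for (H3) see \cite[Remark 2.1]{NZb}. Only (H6) is additional.

As in that remark, we extend $f-\nabla\Phi$ from the sets $\mathcal T(t)$ to a map $F$ on $[0,1]\times\R^n\times\R^m$ that is measurable in $t$, bounded by some $\bar M$, and $\bar M$-Lipschitz in $(x,u)$. For pairs with values in $\mathcal T(t)$, $(D)$ is equivalent to
\begin{equation}\label{D}
\dot x=F(t,x,u)-\xi\nabla\psi(x),\qquad\psi(x)\le0,\qquad\xi\ge0,\qquad\xi\,\psi(x)=0,
\end{equation}
with a unique $\xi\in L^\infty$. Let $\bar\xi$ correspond to $(\x,\ub)$, and set
$$\bar a(t):=\nabla\psi(\x(t)),\qquad\bar\omega(t):=\nabla_uf(t,\x(t),\ub(t)),\qquad I^0(\x):=\{t:\psi(\x(t))=0\}.$$
The penalized dynamic is
$$(D_\gamma)\qquad\dot x=F(t,x,u)-\xi\nabla\psi(x),\quad\xi:=\gamma e^{\gamma\psi(x)},\quad x(0)\in C^\gamma:=\{\gamma e^{\gamma\psi}\le2\bar M/\eta\}.$$
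We use the following facts, for large $\gamma$ and continuous controls; see \cite[Theorems 3.1, 4.1 \& 5.1, Remark 3.6, Lemma 4.2]{NZ22}.
\begin{enumerate}[label=(F\arabic*)]
\item Solutions of $(D_\gamma)$ remain in $C^\gamma\subset\inte C$. Hence $\xi$ and $\dot x$ are bounded independently of $\gamma$ and $u$.
\item There are $r_0>0$ and vectors $d_\gamma\to0$ such that $[C\cap\bar B_{r_0}(\x(0))]+d_\gamma\subset C^\gamma$.
\item Let $(x_k,u_k,\xi_k)$ solve $(D_{\gamma_k})$, where $\gamma_k\to\infty$, $x_k(0)\to c$, and $u_k\to u$ uniformly. Then $x_k\to x$ uniformly and $\xi_k\to\xi$ weakly* in $L^\infty$, where $(x,\xi)$ is the unique solution of \eqref{D} with control $u$ and $x(0)=c$.
\end{enumerate}
We denote by $\x_\gamma$ the solution of $(D_\gamma)$ with control $\ub$ starting at $\x(0)+d_\gamma$. By (F3), $\x_\gamma\to\x$ uniformly. Since $\psi$ has a negative upper bound on the compact set $\{x\in C:\|\nabla\psi(x)\|\le2\eta\}$, for large $\gamma$ we also have
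\begin{equation}\label{deep}
x\in C,\ \ \|\nabla\psi(x)\|\le2\eta\quad\Longrightarrow\quad\gamma^2e^{\gamma\psi(x)}\le1.
\end{equation}

\subsection{Statement of the main result}
Let $\V^+$ be the set of compactly supported $\CC^1$ maps $V\colon[0,1]\times\R^m\to\R^m$ such that $e^{sV_t}(U(t))\subset U(t)$ for all $s\ge0$ and all $t$. The {\it two-sided fields} are the elements of $\V:=\V^+\cap(-\V^+)$. The first and second derivatives of $s\mapsto f(t,\x(t),e^{sV_t}\ub(t))$ at $s=0$ are the $L^\infty$-functions
$$w_V(t):=\bar\omega(t)V,\qquad z_V(t):=\nabla^2_{uu}f(t,\x(t),\ub(t))[V,V]+\bar\omega(t)(\nabla_uV)V,$$
where $V$ and $\nabla_uV$ are evaluated at $(t,\ub(t))$.

\begin{theorem}[Second-order necessary conditions]\label{main}
Let $1\le q<\infty$, and let $(\x,\ub)$ be a $\CC\times\W^{1,q}$-local minimizer for $(P)$ at which \textnormal{(H1)--(H6)} hold. Then there are $\lambda\ge0$, $\p\in BV([0,1];\R^n)$, a finite signed measure $\bar\nu$ supported on $I^0(\x)$, and bounded measurable matrix functions
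$$\bar\zeta(t)\in\partial^x_\ell f(t,\x(t),\ub(t)),\qquad\bar\theta(t)\in\partial^2_\ell\varphi(\x(t)),\qquad\bar\vartheta(t)\in\partial^2_\ell\psi(\x(t))\qquad\text{a.e.},$$
with the following properties:
\begin{enumerate}[$(i)$]
\item {\bf (State equation)} $\dot{\x}=f(t,\x,\ub)-\nabla\Phi(\x)-\bar\xi\nabla\psi(\x)$ a.e., and $\psi(\x)\le0$;
\item {\bf (Nontriviality)} $\lambda+\|\p(1)\|=1$;
\item {\bf (Adjoint equation)} $d\p=(\bar\theta-\bar\zeta\tran+\bar\xi\bar\vartheta)\p\,dt+\nabla\psi(\x)\,d\bar\nu$ on $[0,1]$;
\item {\bf (Complementary slackness)} $\bar\xi\,\psi(\x)=0$ and $\bar\xi\,\<\nabla\psi(\x),\p\>=0$ a.e.;
\item {\bf (Transversality)}
$$(\p(0),-\p(1))\in\lambda\partial^L_\ell g(\x(0),\x(1))+N^L_{C_0}(\x(0))\times N^L_{C_1}(\x(1));$$
\item {\bf (Weak maximization)} for a.e.\ $t$, $\ \<\p(t),w_V(t)\>\le0$ for all $V\in\V^+$;
\item {\bf (Legendre--Clebsch condition)} for a.e.\ $t$, $\ \<\p(t),z_V(t)\>\le0$ for all $V\in\V$.
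\end{enumerate}
If $C_1=\R^n$, then $\lambda>0$.
\end{theorem}

The new conclusion is $(vii)$. Part $(a)$ below shows that $(vi)$ gives the weak maximization condition of \cite[Theorem 2.2]{NZb} under the constraint qualification assumed there. Part $(b)$ puts $(vii)$ in its classical form.

\begin{corollary}\label{cor}
In Theorem \ref{main}, let $H_t(u):=\<\p(t),f(t,\x(t),u)\>$. The following hold for a.e.\ $t$.
\begin{enumerate}[$(a)$]
\item If $\conv\bar N^L_{U(t)}(\ub(t))$ is pointed, then it contains $\nabla H_t(\ub(t))$.
\item Let $U(\cdot)$ be defined by finitely many inequalities $G_j(t,u)\le0$ and equalities $G_j(t,u)=0$, with $G_j$ of class $\CC^2$. Suppose that the gradients $\nabla_uG_j$ of the constraints active at $(t,\ub(t))$ are linearly independent. Then $\nabla H_t(\ub(t))=\sum_j\alpha_j\nabla_uG_j(t,\ub(t))$, summed over the active indices, with $\alpha_j\ge0$ for the inequalities, and
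$$\Big\<v,\Big(\nabla^2H_t(\ub(t))-\sum_j\alpha_j\nabla^2_{uu}G_j(t,\ub(t))\Big)v\Big\>\le0$$
for all $v$ orthogonal to the active gradients. In particular, $\nabla^2H_t(\ub(t))\le0$ if no constraint is active.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $t$ at which $(vi)$ and $(vii)$ hold. Let $\chi\ge0$ be a smooth cutoff with small support, equal to $1$ near $(t,\ub(t))$.

$(a)$ The cone is closed by \cite[Theorem 3.15]{RW}, and its polar has nonempty interior. An interior vector $v$ of the polar has nonpositive product with $N^L_{U(t')}(u')$ for all $(t',u')$ near $(t,\ub(t))$. Thus $\chi v\in\V^+$, by the proximal criterion for invariance \cite[Chapter 4]{CLSW}. Now use $(vi)$ and the bipolar theorem.

$(b)$ Let $E(t',u')$ be the $u$-Jacobian of the constraints active at $(t,\ub(t))$, and let $E_0:=E(t,\ub(t))$. The field $V:=\chi\,[v+E\tran(EE\tran)^{-1}(E_0-E)v]$ satisfies $V(t,\ub(t))=v$ and $EV=\chi E_0v$. So $V\in\V^+$ for every $v$ in the linearized cone, and $(vi)$ and Farkas' lemma give the $\alpha_j$. If $E_0v=0$, then $V\in\V$. Differentiating $EV=0$ then gives $\<\nabla_uG_j,(\nabla_uV)v\>=-\<v,\nabla^2_{uu}G_jv\>$ at $(t,\ub(t))$, which turns $(vii)$ into the stated inequality.
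\end{proof}

\begin{remark}
The theorem also covers the $\W^{1,2}\times\W^{1,2}$-local minimizers of \cite{NZa}, for which $\|\dot x-\dot{\x}\|_2$ is required to be small too. Indeed, solutions of \eqref{D} satisfy $\xi\<\nabla\psi(x),\dot x\>=0$ a.e., whence $\|\dot x\|_2^2=\int_0^1\<F(t,x,u),\dot x\>\,dt$. If admissible pairs $(x_k,u_k)$ tend uniformly to $(\x,\ub)$, then $\dot x_k\to\dot{\x}$ weakly in $L^2$, and this identity shows that the norms converge. The convergence is therefore strong, and the two notions of local minimizer coincide.
\end{remark}

\section{Proof of the main result}\label{sec3}

The proof has five steps. The letter $L$ denotes constants, possibly different at each occurrence, that depend only on the data and on $(\x,\ub)$.

\subsection*{Step 1: Two estimates for the penalized dynamic}

\begin{lemma}\label{linear}
Let $T\le1$, and let $a\colon[0,T]\to\R^n$ be Lipschitz with $\|a\|_\infty,\|\dot a\|_\infty\le\Lambda$. Let $\mu\ge0$ be integrable, with $\mu(t)\le1$ whenever $\|a(t)\|<\eta$. Suppose that $p$ is absolutely continuous and
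$$\|\dot p-\mu\<a,p\>a\|\le\Lambda\|p\|\ \text{ a.e.},\qquad\|p(T)\|\le1.$$
Then $\|p\|_\infty\le e^\Lambda$ and, for a constant $\Lambda'$ depending only on $\Lambda$ and $\eta$,
$$\int_s^t\big(\|\dot p\|+\mu|\<a,p\>|\big)\le\Lambda'\big(\|p(t)-p(s)\|+t-s\big),\qquad0\le s\le t\le T.$$
\end{lemma}

\begin{proof}
The first bound follows from $\frac d{dt}\|p\|^2\ge-2\Lambda\|p\|^2$. For $y:=\<a,p\>$ we have $\dot y=\mu\|a\|^2y+O(1)$, and so $\frac d{dt}|y|=\mu\|a\|^2|y|+O(1)$ a.e., with bounds depending only on $\Lambda$. Hence
$$\int_s^t\mu\|a\|^2|y|\le|y(t)-y(s)|+O(t-s)\le\Lambda\|p(t)-p(s)\|+O(t-s).$$
It remains to note that $\mu|y|\le\eta^{-2}\mu\|a\|^2|y|+|y|$ and $\|\dot p\|\le\Lambda\|p\|+\Lambda\mu|y|$.
\end{proof}

\begin{lemma}\label{stab}
Let $(x,u)$ solve $(D_\gamma)$. If $\gamma^{-1}+\|x(0)-\x(0)\|+\|u-\ub\|_\infty$ is small enough, then
$$\|x-\x\|_\infty\le L\Big(\|x(0)-\x(0)\|+\|\x_\gamma-\x\|_\infty+\|u-\ub\|^2_\infty+\max_t\Big\|\int_0^t\bar\omega\,(u-\ub)\Big\|\Big).$$
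\end{lemma}

\begin{proof}
By (F3), $x$ and $\x_\gamma$ are uniformly as close to $\x$ as we wish. Put $y:=x-\x_\gamma$ and
$$a:=\int_0^1\nabla\psi(\x_\gamma+sy)\,ds,\qquad\mu:=\gamma^2\int_0^1e^{\gamma[s\psi(x)+(1-s)\psi(\x_\gamma)]}\,ds.$$
Then $\gamma e^{\gamma\psi(x)}-\gamma e^{\gamma\psi(\x_\gamma)}=\mu\<a,y\>$, and both $\nabla\psi(x)$ and $\nabla\psi(\x_\gamma)$ are within $L\|y\|$ of $a$. By (F1) and (H6),
$$\dot y=-\mu\<a,y\>a+\bar\omega\,(u-\ub)+R,\qquad\|R\|\le L\big(\|y\|+\|\x_\gamma-\x\|_\infty+\|u-\ub\|_\infty^2\big).$$
By (F1) and \eqref{deep}, the pair $(a,\mu)$ satisfies the assumptions of Lemma \ref{linear}. Given $T$ and a unit vector $p(T)$, solve $\dot p=\mu\<a,p\>a$ on $[0,T]$. Then $\|p\|_\infty+\|\dot p\|_1\le L$ and $\frac d{dt}\<p,y\>=\<p,\bar\omega\,(u-\ub)+R\>$. Integrating, by parts in the first term, we obtain
$$\|y(T)\|\le L\Big(\|y(0)\|+\max_t\Big\|\int_0^t\bar\omega\,(u-\ub)\Big\|+\int_0^T\|R\|\Big).$$
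Gronwall's lemma completes the proof.
\end{proof}

\subsection*{Step 2: A compact set of multipliers}
For small $\e>0$, let $\M_\e$ be the set of triples $(\lambda,p,\kappa)$, with $\lambda\ge0$, $p$ absolutely continuous and $\lambda+\|p(1)\|=1$, that arise as follows. There are $\gamma\ge1/\e$, a solution $(x,u,\xi)$ of $(D_\gamma)$ with $u$ continuous and $\|x-\x\|_\infty,\|u-\ub\|_\infty\le\e$, and points $c_i\in C_i\cap\bar B_\e(\x(i))$, $i=0,1$, such that
\begin{gather}
\dot p\in\big[\partial^2\Phi(x)-\partial^xf(t,x,u)\tran+\xi\,\partial^2\psi(x)\big]p+\gamma\xi\<\nabla\psi(x),p\>\nabla\psi(x)\quad\text{a.e.},\label{adj}\\
(p(0),-p(1))\in\lambda\partial^Lg(x(0),x(1))+\big[N^L_{C_0}(c_0)+\bar B_\e(0)\big]\times N^L_{C_1}(c_1),\label{trans}\\
d\kappa=\big(\|\dot p\|+\gamma\xi\,|\<\nabla\psi(x),p\>|\big)\,dt.\nonumber
\end{gather}
Lemma \ref{linear} applies with $a=\nabla\psi(x)$ and $\mu=\gamma\xi$. Hence $\kappa([0,1])\le L_0$ for a fixed constant $L_0$.

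Let $\mathbb X$ be the set of all $(\lambda,p,\kappa)$ such that $\lambda\ge0$, $p\in BV$, $\lambda+\|p(1)\|=1$, and $\kappa$ is a measure on $[0,1]$ of mass at most $L_0$ with $|dp|\le\kappa$. We give $\mathbb X$ the topology of convergence of $(\lambda,p(1))$ and weak* convergence of $(dp,\kappa)$. It is compact and metrizable, and its functions $p$ are uniformly bounded. Convergence in $\mathbb X$ implies $p_k(t)\to p(t)$ for $t=0$, for $t=1$, and for every $t$ that is not an atom of $\kappa$. In particular, $p_k\to p$ in $L^1$. Define
$$\M:=\bigcap_{\e>0}\operatorname{cl}\M_\e,\qquad\M^1:=\Big\{(\lambda,p,\kappa)\in\M:\int_0^1\<p,w_Y\>\,dt\le0\ \ \forall\,Y\in\V^+\Big\}.$$
Both sets are compact. The set $\V^+$ is separable in the $\CC^1$-norm, and stable under multiplication by nonnegative $\CC^1$ functions of $t$. Therefore every element of $\M^1$ satisfies $(vi)$. Put
$$P(t):=\|\bar a(t)\|^2I-\bar a(t)\bar a(t)\tran.$$

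\begin{lemma}\label{mult}
Every $(\lambda,p,\kappa)\in\M$ satisfies $(i)$--$(v)$, with $\p=p$ and suitable $\bar\nu,\bar\zeta,\bar\theta,\bar\vartheta$. Moreover, $Pp$ is $L$-Lipschitz on $[0,1]$, and
\begin{equation}\label{chord}
\kappa([s,t])\le L\big(\|p(t)-p(s)\|+t-s\big)\quad\text{if $s<t$ are not atoms of $\kappa$.}
\end{equation}
\end{lemma}

\begin{proof}
Take $(\lambda_k,p_k,\kappa_k)\in\M_{\e_k}$ converging to $(\lambda,p,\kappa)$, with $\e_k\to0$ and associated data $\gamma_k,x_k,u_k,\xi_k$. Inequality \eqref{chord} is the limit of the estimate of Lemma \ref{linear}. Define $P_k$ like $P$, with $x_k$ in place of $\x$. Since $P_k\nabla\psi(x_k)=0$, \eqref{adj} shows that $P_kp_k$ is $L$-Lipschitz. By pointwise convergence and right continuity, so is $Pp$.

Write \eqref{adj}, with measurable selections, as
$$dp_k=(\theta_k-\zeta_k\tran+\xi_k\vartheta_k)p_k\,dt+\nabla\psi(x_k)\,d\nu_k,\qquad d\nu_k:=\gamma_k\xi_k\<\nabla\psi(x_k),p_k\>\,dt.$$
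Along a subsequence, $\zeta_k,\theta_k,\vartheta_k$ and $\xi_k\vartheta_k$ converge weakly* in $L^\infty$, and $\nu_k\to\bar\nu$ weakly*, because $|\nu_k|\le\kappa_k$. By (F3), $\xi_k\to\bar\xi$ weakly*.

By (H6), $f(t,\cdot,u_k(t))-f(t,\cdot,\ub(t))$ is $M\e_k$-Lipschitz near $x_k(t)\in\inte C$. Hence, for a.e.\ $t$, the distances from $\zeta_k(t),\theta_k(t),\vartheta_k(t)$ to the three compact convex sets in the theorem tend to zero. By Mazur's lemma, the weak* limits are selections of these sets; call the first two $\bar\zeta$ and $\bar\theta$. Apply the same argument to $(\xi_k,\xi_k\vartheta_k)$ and the closed convex cone generated by $\{1\}\times\partial^2_\ell\psi(\x(t))$. It shows that $\xi_k\vartheta_k\to\bar\xi\bar\vartheta$ for a selection $\bar\vartheta$, which on $\{\bar\xi=0\}$ we take to be the limit of $\vartheta_k$. Since $p_k\to p$ in $L^1$, we obtain $(iii)$.

On compact subsets of $[0,1]\setminus I^0(\x)$ we have $\gamma_k\xi_k\to0$ uniformly, so $\bar\nu$ is supported on $I^0(\x)$. The bound $\int_0^1\xi_k|\<\nabla\psi(x_k),p_k\>|\le L_0/\gamma_k$ and \eqref{D} give $(iv)$. Condition $(v)$ is the limit of \eqref{trans}, in which the subgradients of $g$ are bounded by $L_g$. Conditions $(i)$ and $(ii)$ are immediate.
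\end{proof}

For $V\in\V$, put $b_V:=\<\bar a,w_V\>$. The point of the next lemma is that neither the exceptional set nor the constants depend on the multiplier, although $w_V$ is only measurable.

\begin{lemma}\label{noconc}
Let $V\in\V$. For a.e.\ $t$ with $b_V(t)\ne0$, there are $L_t,r_t>0$ such that
\begin{equation}\label{density}
\kappa([t-r,t+r])\le L_t\,r\qquad\text{for all }0<r<r_t\text{ and all }(\lambda,p,\kappa)\in\M^1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathscr P$ be the set of components $p$ of elements of $\M^1$; we may assume that it is nonempty. Let $S\subset(0,1)$ be the set of Lebesgue points of $w_V$ at which $b_V\ne0$. Since $\pm V\in\V^+$, each $p\in\mathscr P$ satisfies $\<p,w_V\>=0$ a.e. Averaging over $[s,s+r]$ and using right continuity, we get
\begin{equation}\label{perp}
p(s)\in w_V(s)^\perp\qquad\text{for {\it every} $s\in S$ and {\it every} $p\in\mathscr P$.}
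\end{equation}
For $s\in S$ the kernel of $P(s)$ is $\R\bar a(s)$. As $b_V(s)\neq0$, $P(s)$ is injective on $w_V(s)^\perp$.

Choose $p^l\in\mathscr P$, $l\in\N$, such that the functions $Pp^l$ are uniformly dense in $\{Pp:p\in\mathscr P\}\subset\CC([0,1];\R^n)$. The span of $\{P(s)p^l(s):l\in\N\}$ then contains $P(s)p(s)$ for every $p\in\mathscr P$. For a finite, possibly empty, set $J\subset\N$, let $S_J$ be the set of $s\in S$ at which $(P(s)p^l(s))_{l\in J}$ is a basis of this span. These countably many measurable sets cover $S$. Hence a.e.\ $t\in S$ belongs to some $S_J$, is a density point of it, and is a point of differentiability of all the $BV$-functions $p^l$. Fix such $t$ and $J$.

The matrix $Q(s)$ with columns $P(s)p^l(s)$, $l\in J$, is Lipschitz in $s$ and injective at $s=t$. For $p\in\mathscr P$, define
$$(\alpha_l(s))_{l\in J}:=\big(Q(s)\tran Q(s)\big)^{-1}Q(s)\tran P(s)p(s).$$
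By Lemma \ref{mult}, these functions are bounded and Lipschitz on a fixed neighborhood of $t$, uniformly in $p$. For $s\in S_J$ in that neighborhood, the vector $p(s)-\sum_{l\in J}\alpha_l(s)p^l(s)$ is annihilated by $P(s)$, and lies in $w_V(s)^\perp$ by \eqref{perp}. Thus it is zero. (For $J=\emptyset$ this says that $p(s)=0$.) Since the $p^l$ are differentiable at $t$, we conclude that
$$\|p(s)-p(t)\|\le L'_t\,|s-t|\qquad\text{for $s\in S_J$ near $t$},$$
where the constant and the neighborhood do not depend on $p$.

For all small $r$, the set $S_J$ meets both $(t-2r,t-r)$ and $(t+r,t+2r)$ in sets of positive measure. Given $(\lambda,p,\kappa)\in\M^1$, pick in each of these sets a point that is not an atom of $\kappa$. Applying \eqref{chord} to the two points gives \eqref{density}.
\end{proof}

\subsection*{Step 3: Oscillating variations}
We construct oscillations of amplitude $\sqrt\sigma$ and period about $\sqrt\sigma/K$ that depend smoothly on $\sigma$.

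\begin{lemma}\label{osc}
There is a constant $\Gamma$, depending only on $n$, with the following property. Let $A\subset[0,1]$ be a nondegenerate compact interval, $w\in L^\infty([0,1];\R^n)$, $b:=\<\bar a,w\>$, $K\ge1$ and $\beta>0$. Then there is a smooth map $\sigma\mapsto h(\sigma,\cdot)\in\W^{1,\infty}([0,1];\R)$, defined for small $\sigma>0$, such that $h$ vanishes outside $\inte A$ and:
\begin{enumerate}[$(a)$]
\item $|h|\le\Gamma\sqrt\sigma$, $\ |\partial_\sigma h|\le\Gamma/\sqrt\sigma$, $\ |\partial_th|\le\Gamma K$, and $\big\|\int_0^thw\big\|\le\Gamma\|w\|_\infty\,\sigma$;
\item the function $W_\sigma(t):=\int_0^t(\partial_\sigma h)\,w$ vanishes outside $\inte A$, and
$$\|W_\sigma\|_\infty\le\frac{\Gamma\|w\|_\infty}K,\qquad\limsup_{\sigma\to0}\|\<\bar a,W_\sigma\>\|_\infty\le\frac{\Gamma\beta}K;$$
\item for every $y\in L^\infty(A;\R)$,
$$\limsup_{\sigma\to0}\Big|\int_Ay\,(2h\,\partial_\sigma h-1)\,dt\Big|\le\Gamma\|y\|_\infty\,\big|A\cap\{|b|\ge\beta\}\big|.$$
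\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $\lesssim$ hides constants depending only on $n$. For $j\ge1$, divide $A$ into $2^j$ cells of length $\tau_j:=2^{-j}|A|$. Call a cell $I$ {\it good} if $\int_I|b|\le\beta|I|$, and let $E_j$ be the union of the other cells of generation $j$. By Lebesgue's differentiation theorem, a.e.\ point of $\{|b|<\beta\}$ lies in only finitely many $E_j$. Hence
\begin{equation}\label{bad}
\limsup_{j\to\infty}|E_j|\le\big|A\cap\{|b|\ge\beta\}\big|.
\end{equation}

Put $\phi_0:=0$ and define $\phi_j$ inductively. It vanishes outside the good cells of generation $j$. On a good cell $I=[t_I,t_I+\tau_j]$, it is a linear combination of the $n+2$ functions $\sin(l\pi(t-t_I)/\tau_j)$, $1\le l\le n+2$, such that
$$\int_I\phi_jw=0,\qquad\int_I\phi_j\phi_{j-1}=0,\qquad\int_I\phi_j^2=|I|.$$
This is possible because the first two conditions are $n+1$ homogeneous linear equations. The squares of the coefficients add up to $2$, so $|\phi_j|\lesssim1$ and $|\dot\phi_j|\lesssim1/\tau_j$. Only the cell containing $t$ contributes to $\int_0^t\phi_jw$. As $\bar a$ is Lipschitz, it follows that
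\begin{equation}\label{prim}
\Big\|\int_0^t\phi_jw\Big\|\lesssim\|w\|_\infty\tau_j,\qquad\Big|\Big\<\bar a(t),\int_0^t\phi_jw\Big\>\Big|\lesssim\tau_j\big(\beta+L\|w\|_\infty\tau_j\big).
\end{equation}

Fix a smooth function $\chi$, compactly supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. For $0<\sigma<(K|A|/2)^2$, set
$$\rho_j(\sigma):=\sqrt\sigma\,\chi\Big(\log_2\frac{K\tau_j}{\sqrt\sigma}\Big),\qquad h(\sigma,t):=\sum_{j\ge1}\rho_j(\sigma)\phi_j(t).$$
For each $\sigma$, at most two consecutive indices contribute to $h$ and $\partial_\sigma h$, and they satisfy $\frac12<K\tau_j/\sqrt\sigma<2$. Moreover, $\sum_j\rho_j^2=\sigma$ and $|\rho_j'|\lesssim1/\sqrt\sigma$. Together with \eqref{prim}, this proves $(a)$ and $(b)$.

Let the contributing indices lie in $\{j,j+1\}$, and let $I$ be a cell of generation $j$. Since $\int_I\phi_j\phi_{j+1}=0$,
$$\int_I2h\,\partial_\sigma h=(\rho_j^2)'\,|I\setminus E_j|+(\rho_{j+1}^2)'\,|I\setminus E_{j+1}|.$$
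The two coefficients are bounded and add up to $1$. Therefore
$$\Big|\int_I(2h\,\partial_\sigma h-1)\Big|\lesssim|I\cap E_j|+|I\cap E_{j+1}|.$$
As $\sigma\to0$ we have $j\to\infty$, and the cell averages of $y$ converge to $y$ in $L^1$. Since $h\,\partial_\sigma h$ is uniformly bounded, $(c)$ follows from \eqref{bad}.
\end{proof}

\subsection*{Step 4: Approximating problems for $(P)$}

\begin{lemma}\label{integral}
Let $V_1,\dots,V_N\in\V$, $\beta_1,\dots,\beta_N>0$ and $K\ge1$. Let $A_1,\dots,A_N\subset[0,1]$ be disjoint nondegenerate compact intervals with
\begin{equation}\label{budget}
\Gamma K\sum_{i=1}^N\|V_i\|_\infty|A_i|^{1/q}<\delta.
\end{equation}
Then there is $(\lambda,p,\kappa)\in\M^1$ such that, for $i=1,\dots,N$,
\begin{equation}\label{intLC}
\int_{A_i}\<p,z_{V_i}\>\,dt\le L(V_i)\Big(\frac{|A_i|+\beta_i\,\kappa(A_i)}K+\big|A_i\cap\{|b_{V_i}|\ge\beta_i\}\big|\Big),
\end{equation}
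where $L(V):=L\,(1+\|w_V\|_\infty+\|z_V\|_\infty)$.
\end{lemma}

\begin{proof}
The map $\kappa\mapsto\kappa(A_i)$ is weakly* upper semicontinuous, so \eqref{intLC} defines a closed subset of $\mathbb X$. By compactness, it suffices to fix $Y_1,\dots,Y_{N'}\in\V^+$ and find an element of $\M$ that satisfies \eqref{intLC} and $\int_0^1\<p,w_{Y_j}\>\le0$ for all $j$. Below, the constants in $O(\cdot)$ may depend on all the objects fixed so far.

\smallskip
{\it The controls.} Let $h_i$ be given by Lemma \ref{osc} for $(A_i,w_{V_i},K,\beta_i)$. For small $\sigma\in(0,\infty)^N$ and $s\in\R^{N'}$, define
$$v_\sigma(t):=\begin{cases}e^{h_i(\sigma_i,t)V_{i,t}}\ub(t),&t\in A_i,\\ \ub(t),&t\notin\bigcup_iA_i,\end{cases}\qquad u_{\sigma,s}(t):=e^{s_1Y_{1,t}}\circ\dots\circ e^{s_{N'}Y_{N',t}}(v_\sigma(t)).$$
Then $u_{\sigma,s}\in\W^{1,q}$, and $u_{\sigma,s}(t)\in U(t)$ for all $t$ when all $s_j\ge0$. With $\Delta:=\|\sigma\|+\|s\|$, we have $u_{\sigma,s}-\ub=\sum_ih_iV_i(t,\ub)+O(\Delta)$. Lemma \ref{osc}$(a)$ gives
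\begin{equation}\label{small}
\|u_{\sigma,s}-\ub\|^2_\infty+\max_t\Big\|\int_0^t\bar\omega\,(u_{\sigma,s}-\ub)\Big\|=O(\Delta).
\end{equation}
The flows are $\CC^1$ in all their arguments and equal the identity at flow time zero. By the chain rule,
$$\|\dot u_{\sigma,s}-\dot{\ub}\|\le\sum_i\|V_i\|_\infty|\partial_th_i|+o(1)\,(1+\|\dot{\ub}\|)\quad\text{a.e.},$$
uniformly in $t$ as $\Delta\to0$. Hence \eqref{budget} yields $\|\dot u_{\sigma,s}-\dot{\ub}\|_q\le\delta$ for small $\Delta$.

\smallskip
{\it The problems.} Fix a small $r>0$. For small $\e>0$, put $y_\e:=(\x(0),(\e,\dots,\e),0)$ and consider the compact set
$$Z_\e:=\big\{y=(c,\sigma,s)\in C_0\times[\e,\infty)^N\times[0,\infty)^{N'}:\|y-y_\e\|\le r\big\}.$$
For $y\in Z_\e$, let $x_y$ solve $(D_\gamma)$ with control $u_{\sigma,s}$ and $x_y(0)=c+d_\gamma$. If $\gamma\ge1/\e$ is so large that $\|\x_\gamma-\x\|_\infty\le\e$, then Lemma \ref{stab} and \eqref{small} give
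\begin{equation}\label{close}
\|x_y-\x\|_\infty=O(\|y-y_\e\|+\e).
\end{equation}
We choose $r$ such that, for small $\e$, the controls $u_{\sigma,s}$ satisfy \eqref{nbhd} and the pairs $(x_y,u_{\sigma,s})$ are uniformly within $\delta/2$ of $(\x,\ub)$. Let
$$J(y):=\max\big\{g(x_y(0),x_y(1))-g(\x(0),\x(1))+\e,\ d(x_y(1),C_1)\big\}.$$
For $\e$ fixed and $\gamma$ large, $J>0$ on $Z_\e$. Otherwise, the compactness of $Z_\e$ and (F3) would produce an admissible pair satisfying \eqref{nbhd} with cost at most $g(\x(0),\x(1))-\e$. Fix such a $\gamma=\gamma(\e)$, and let $y=(c,\sigma,s)$ solve
$$(P_\e)\colon\qquad\text{Minimize }\ J(y)+\e^{-1/3}\|y-y_\e\|^2\ \text{ over }y\in Z_\e.$$
Write $x_\e:=x_y$ and $u_\e:=u_{\sigma,s}$. By \eqref{close}, $J(y_\e)=O(\e)$. Consequently,
\begin{equation}\label{scales}
\|y-y_\e\|+\|x_\e-\x\|_\infty=O(\e^{2/3}),\qquad\text{while}\quad\sigma_i\ge\e.
\end{equation}
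Thus the constraint $\|y-y_\e\|\le r$ is inactive, and the gradient of the quadratic term at $y$ is $O(\e^{1/3})$.

\smallskip
{\it Their multipliers.} We use the following case of \cite[Theorem 6.2.1]{vinter}. Let $X$ locally minimize a locally Lipschitz function $\ell(X(0),X(1))$ among the solutions of $\dot X=G(t,X)$ that start in a closed set $E$, where $G$ is measurable in $t$ and uniformly Lipschitz near $X(t)$. Then some absolutely continuous $\Pi$ satisfies
$$-\dot\Pi\in\partial^X\<\Pi,G(t,X)\>\ \text{ a.e.},\qquad(\Pi(0),-\Pi(1))\in\partial^L\ell(X(0),X(1))+N^L_E(X(0))\times\{0\}.$$
We apply this to $(P_\e)$, with $X=(x,\sigma,s)$, $\dot\sigma=0$ and $\dot s=0$. By (H6), for $(x,u)\in\inte\mathcal T(t)$ the map
$$(x',u')\mapsto f(t,x',u')-f(t,x',u)-\nabla_uf(t,x,u)(u'-u)$$
is strictly differentiable at $(x,u)$, with derivative zero. Hence the generalized gradient splits into a part in $x$ and an ordinary derivative in $(\sigma,s)$. The $x$-component $p_\e$ of $\Pi$ satisfies \eqref{adj}. The other components vanish at $t=1$ and are at most $O(\e^{1/3})$ at $t=0$. This means that
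\begin{equation}\label{param}
\int_0^1\<p_\e,\nabla_uf(t,x_\e,u_\e)\,\partial u_{\sigma,s}\>\,dt\le O(\e^{1/3})\qquad\text{for }\partial=\partial_{\sigma_i}\text{ and }\partial=\partial_{s_j}.
\end{equation}

Since $J(y)>0$, the distance term in $J$ is positive whenever it is active. In that case its limiting subgradients are unit normals to $C_1$ at points nearest to $x_\e(1)$; see \cite[Example 8.53]{RW}. The max rule \cite[Theorem 5.5.2]{vinter} therefore gives $\lambda_\e\in[0,1]$, a point $c_1\in C_1$ nearest to $x_\e(1)$, and $e_\e\in N^L_{C_1}(c_1)$ with $\|e_\e\|=1-\lambda_\e$, such that
$$(p_\e(0),-p_\e(1))\in\lambda_\e\partial^Lg(x_\e(0),x_\e(1))+\big[N^L_{C_0}(c)+O(\e^{1/3})\big]\times\{e_\e\}.$$
It follows that $(1+L_g)^{-1}\le\lambda_\e+\|p_\e(1)\|\le1+L_g$. Dividing by this number, which preserves \eqref{param}, we obtain $(\lambda_\e,p_\e,\kappa_\e)\in\M_{\e'}$ with $\e'=O(\e^{1/3})$. Along a sequence $\e\to0$, these triples converge to some $(\lambda,p,\kappa)\in\M$.

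\smallskip
{\it The limit.} Since $\partial_{s_j}u_{\sigma,s}\to Y_j(\cdot,\ub)$ uniformly, \eqref{param} gives $\int_0^1\<p,w_{Y_j}\>\le0$.

Now fix $i$, and drop it from $A_i,V_i,h_i,\beta_i$. We have $u_\e=v_\sigma+O(\|s\|)$ and $\partial_{\sigma_i}u_{\sigma,s}=\partial_\sigma h\,[V(t,v_\sigma)+O(\|s\|)]$. By (H6) and \eqref{scales},
\begin{align*}
\nabla_uf(t,x_\e,u_\e)\,\partial_{\sigma_i}u_{\sigma,s}&=\partial_\sigma h\,\big[\nabla_uf(t,\x,v_\sigma)V(t,v_\sigma)+O(\e^{2/3})\big]\\
&=\partial_\sigma h\,\big[w_V+h\,z_V+h\,R_\e+O(\e^{2/3})\big],
\end{align*}
where $R_\e$ is uniformly bounded and tends to $0$ a.e. The product $h\,\partial_\sigma h$ is bounded, and $|\partial_\sigma h|\,\e^{2/3}\le\Gamma\e^{1/6}$ because $\sigma_i\ge\e$. By dominated convergence, \eqref{param} becomes
\begin{equation}\label{balance}
\int_Ah\,\partial_\sigma h\,\<p,z_V\>\,dt\le-\int_A\<p_\e,\dot W_{\sigma_i}\>\,dt+o(1)=\int_A\<\dot p_\e,W_{\sigma_i}\>\,dt+o(1).
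\end{equation}
By \eqref{adj}, the last integral is at most
$$L|A|\,\|W_{\sigma_i}\|_\infty+\kappa_\e(A)\,\|\<\nabla\psi(x_\e),W_{\sigma_i}\>\|_\infty.$$
Here $\nabla\psi(x_\e)\to\bar a$ uniformly, $\sigma_i\to0$, and $\limsup\kappa_\e(A)\le\kappa(A)$. Applying Lemma \ref{osc}$(b)$ to the right side of \eqref{balance} and Lemma \ref{osc}$(c)$ to the left side, we obtain \eqref{intLC}, with a constant that does not depend on the $Y_j$.
\end{proof}

\subsection*{Step 5: The pointwise condition}
Let $\V_0$ be a countable $\CC^1$-dense subset of $\V$. Since $z_V(t)$ is continuous in $V$, it suffices to find an element of $\M^1$ with $\<p,z_V\>\le0$ a.e., for each $V\in\V_0$.

For $V\in\V_0$, let $T_V$ be the set of Lebesgue points $t\in(0,1)$ of $z_V$ for which one of the following holds:
\begin{enumerate}[(I)]
\item $t$ is a density point of $\{b_V=0\}$;
\item \eqref{density} holds at $t$.
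\end{enumerate}
By Lemma \ref{noconc}, $T_V$ has full measure. Enumerate as $(V_i,\mathcal O_i)$, $i\in\N$, the pairs formed by a field $V\in\V_0$ and a rational open ball $\mathcal O\subset\R^{1+n}$ such that $\{t:(t,z_V(t))\in\mathcal O\}$ has positive measure. Choose {\it distinct} times $t_i\in T_{V_i}$ with $(t_i,z_{V_i}(t_i))\in\mathcal O_i$.

For $N\in\N$, take $K:=N$ and $A_i^N:=[t_i-r_N,t_i+r_N]$ for $i\le N$. Here $r_N\le1/N$ is so small that these intervals are disjoint, lie in $[0,1]$, and satisfy \eqref{budget}. This is where $q<\infty$ is used. Take $\beta_i:=r_N$ if $t_i$ satisfies (I), and $\beta_i:=1+\|b_{V_i}\|_\infty$ otherwise. Let $(\lambda_N,p_N,\kappa_N)\in\M^1$ be given by Lemma \ref{integral}.

Fix $i$ and let $N\to\infty$. In the first case, $\beta_i\kappa_N(A_i^N)\le L_0r_N$, and the last term of \eqref{intLC} is $o(r_N)$. In the second case that term is zero, and $\kappa_N(A_i^N)\le L_{t_i}r_N$ for large $N$. In both cases, since $t_i$ is a Lebesgue point of $z_{V_i}$,
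\begin{equation}\label{avg}
\limsup_{N\to\infty}\frac1{2r_N}\int_{A_i^N}\<p_N(t),z_{V_i}(t_i)\>\,dt\le0.
\end{equation}

Along a subsequence, $(\lambda_N,p_N,\kappa_N)\to(\lambda,\p,\kappa)\in\M^1$. Let $s<t_i<s'$, where $s$ and $s'$ are not atoms of $\kappa$. For large $N$ we have $\|p_N-p_N(s')\|\le\kappa_N([s,s'])$ on $A_i^N$. So \eqref{avg} gives $\<\p(s'),z_{V_i}(t_i)\>\le\|z_{V_i}\|_\infty\,\kappa([s,s'])$. Letting $s,s'\to t_i$, we get
\begin{equation}\label{atoms}
\<\p(t_i),z_{V_i}(t_i)\>\le\|z_{V_i}\|_\infty\,\kappa(\{t_i\}),\qquad i\in\N.
\end{equation}
As the $t_i$ are distinct and $\kappa$ is finite, $\kappa(\{t_i\})\to0$ when $i\to\infty$.

Finally, let $V\in\V_0$, and let $t$ be a Lebesgue point of $z_V$ at which $\p$ is continuous; almost every $t$ is of this kind. Every rational ball containing $(t,z_V(t))$ occurs with $V$ in our enumeration. Hence there are indices $i\to\infty$ with $V_i=V$ and $(t_i,z_V(t_i))\to(t,z_V(t))$. Along them, \eqref{atoms} yields $\<\p(t),z_V(t)\>\le0$. This proves $(vii)$.

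Conditions $(i)$--$(vi)$ hold by Step 2. If $C_1=\R^n$, then $(v)$ gives $\|\p(1)\|\le\lambda L_g$, and $(ii)$ forces $\lambda>0$. The proof of Theorem \ref{main} is complete. \qed

\section{Examples}\label{sec4}

In all the examples, $m=1$, $\varphi$ is the indicator function of $C$, $C_0=\{0\}$, $C_1=\R^n$, and $(\x,\ub)\equiv(0,0)$. Thus $(ii)$ and $(v)$ force $\lambda>0$, and we rescale multipliers so that $\lambda=1$. We only consider admissible pairs satisfying \eqref{nbhd} with $\delta<1$.

In the first two examples, $\psi(x):=x_1+\Theta(\|x\|^2)$, where $\Theta$ is smooth, convex, and vanishes exactly on $(-\infty,1]$. Then $C$ is a smooth convex body satisfying (H2). In the unit ball it coincides with $\{x_1\le0\}$, and there $\dot x_1=f_1-\xi$ with $\xi\ge0$ and $\xi x_1=0$.

\begin{example}[Use of the theorem; failure for $q=\infty$ and at the third order]
Let $n=2$, $U=[-1,1]$ and, for an integer $k\ge2$,
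$$f(x,u):=(u,\ u-x_1-u^k),\qquad g:=x_2(1)-2x_1(1).$$
Conditions $(i)$--$(vi)$ hold with $\p=(1,-1)$ on $[0,1)$, $\p(1)=(2,-1)$, and $\bar\nu$ equal to Lebesgue measure plus a unit atom at $1$. Conversely, they force $\p_2\equiv-1$ and $\p_1=1$ a.e. So for {\it every} multiplier,
$$H_t(u)=u^k\quad\text{for a.e.\ }t.$$
Put $E:=|x_1(1)|+\int_0^1\xi$ and $Y:=\|x_1\|_1$. Since $u=\dot x_1+\xi$, the cost equals $E+Y-\int_0^1u^k$. For absolutely continuous $y$, integration by parts gives
\begin{equation}\label{parts}
\int_0^1yu\le\|y\|_\infty E+\int_0^1|\dot y|\,|x_1|.
\end{equation}

{\it The case $k=2$.} Here $(vii)$ fails. By Theorem \ref{main}, $(0,0)$ is not a $\CC\times\W^{1,q}$-local minimizer for any $q<\infty$, although it satisfies all the conditions of \cite[Theorem 2.2]{NZb}. On the other hand, \eqref{parts} with $y=u$ gives $\int_0^1u^2\le\delta(E+Y)$ when $\|u\|_\infty,\|\dot u\|_\infty\le\delta$. Hence $(0,0)$ is a $\CC\times\W^{1,\infty}$-local minimizer, and the theorem is false for $q=\infty$.

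{\it The case $k\ge3$, $q=2$.} Let $Q:=\int_0^1|u|^3$. Since $|\dot x_1|\le|u|$ a.e., H\"older's inequality gives
$$\|x_1\|_\infty^{5/3}\le\tfrac53\int_0^1|x_1|^{2/3}|u|\le\tfrac53Y^{2/3}Q^{1/3},\qquad\text{so}\qquad\|x_1\|_6^6\le\|x_1\|_\infty^5Y\le5Y^3Q.$$
Now \eqref{parts} with $y=u|u|$ yields
$$Q\le\delta^2E+2\|\dot u\|_2\,Q^{1/3}\|x_1\|_6\le\delta^2E+4\delta\sqrt{QY}\le\delta^2E+2\delta(Q+Y).$$
For $\delta=\frac18$ we get $3Q\le E+Y$, so the cost is at least $2Q$. Thus $(0,0)$ is a strict $\CC\times\W^{1,2}$-local minimizer. For $k=3$, $H_t'(0)=H_t''(0)=0$ but $H_t'''(0)\ne0$, so the third-order condition for a maximum fails. For $k=4$, $\ub(t)$ is the unique {\it minimizer} of $H_t$ on $U$.
\end{example}

\begin{example}[Failure in a one-sided critical direction]
Let $n=3$, $q=2$, $U=[0,1]$, and
$$f(t,x,u):=\big(4(1-t)^3-x_2,\ u,\ -(1-t)^2u^2\big),\qquad g:=x_3(1)-x_1(1).$$
With $v:=(1-t)u\ge0$, the cost is $-x_1(1)-\|v\|_2^2$. The function $x_2$ is nondecreasing, and $\int_0^1x_2=\|v\|_1$. Since $x_1\le0$ and $\dot x_1\le f_1$, for $s\in[0,1]$ we have
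$$-x_1(1)\ge\int_{1-s}^1x_2\,dt-s^4\ge s\|v\|_1-s^4.$$
The choice $s=\frac12\|v\|_1^{1/3}$ gives $-x_1(1)\ge\frac7{16}\|v\|_1^{4/3}$. As $v(1)=0$, we have $\|v\|_\infty^2\le2\|v\|_2\|\dot v\|_2$. Combined with $\|v\|_2^2\le\|v\|_1\|v\|_\infty$, this yields Nash's inequality
$$\|v\|_2^2\le(2\|\dot v\|_2)^{2/3}\|v\|_1^{4/3}.$$
Here $\|\dot v\|_2\le2\delta$. For $\delta=\frac1{32}$ the cost is therefore at least $\frac3{16}\|v\|_1^{4/3}$, and $(0,0)$ is a strict $\CC\times\W^{1,2}$-local minimizer.

Since $\bar\xi=4(1-t)^3$, condition $(iv)$ forces $\p_1=0$ a.e. Then $(iii)$ and $(v)$ give $\p_2\equiv0$ and $\p_3\equiv-1$. For every multiplier, therefore, $H_t(u)=(1-t)^2u^2$ a.e. The direction $1$ points into $U$ and is critical, as $H_t'(0)=0$; yet $H_t''(0)>0$. So the subspace in Corollary \ref{cor}$(b)$ cannot be enlarged to the critical cone.
\end{example}

\begin{example}[Failure at a corner of the sweeping set]
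Let $C:=[-1,0]^2\times[-1,1]$, $U=[-1,1]$, and
$$f(u):=(u,\ -u,\ -u^2),\qquad g:=x_3(1)-x_1(1)-x_2(1).$$
Put $X(t):=\int_t^1u$. In the open unit ball we have $x_1,x_2\le0$, $\dot x_1\le u$ and $\dot x_2\le-u$. Hence $x_1(1)\le X(t)$ and $x_2(1)\le-X(t)$ for all $t$, and so $-x_1(1)-x_2(1)\ge\|X\|_\infty$. On the other hand,
$$-x_3(1)=\int_0^1u^2=u(0)X(0)+\int_0^1\dot uX\le2\delta\|X\|_\infty.$$
Taking $\delta=\frac14$, we see that $(0,0)$ is a strict $\CC\times\W^{1,q}$-local minimizer for every $q\in[1,\infty]$.

For such a set, the adjoint equation contains one measure for each active face, as in \cite{BBR}. These measures do not act on the third coordinate. Thus $\p_3\equiv-1$ and $H_t''(0)=2>0$. The Legendre--Clebsch condition therefore fails for a sweeping set with two active constraints, even when they are affine with orthogonal gradients.
\end{example}

\end{document}
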